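\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mprob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\G}{\mathsf G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\margin}{margin}

\begin{document}

\begin{center}
{\bf\LARGE Characterizing optimal certified robustness via the\\[4pt] robust information bottleneck}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
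\end{center}

\begin{abstract}
The robust information bottleneck of Pensia, Jog, and Loh penalizes the average Fisher information of a random feature, as a tractable surrogate for adversarial robustness. We prove coding theorems showing that this surrogate is asymptotically exact. Suppose the input consists of $n$ i.i.d.\ blocks, and let $\Phi^*$ be the least Fisher information of a single-block feature with a prescribed rate and risk. Among all deterministic predictors of that rate, the largest probability of being both accurate and constant on the $\ell_2$-ball of radius $\epsilon$ around the input is $\exp(-\epsilon\sqrt n\,(\sqrt{2\Phi^*}+o(1)))$. This holds for all radii from order $1/\sqrt n$ up to $o(\sqrt n)$. When $\epsilon\sqrt n\to\infty$, the least number of outputs that an adversary can reach from a typical input is $\exp(\epsilon\sqrt n\,(\sqrt{\Phi^*}+o(1)))$. Both results cover the mutual information and MMSE formulations, under a regularity condition satisfied by every input distribution that has been convolved with Gaussian noise. For jointly Gaussian data we evaluate the limits explicitly.
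\end{abstract}

\section{Introduction}

Accurate predictors can often be made to change their output by an imperceptible change in the input~\cite{Sze14}. Certified defenses respond by proving that the output is constant on a ball around a given input~\cite{Coh19}. Such certificates are usually paid for in accuracy, and some of this cost is inherent in the data~\cite{Tsi19}. One would like to know the best tradeoff that any predictor can achieve, and which features achieve it.

Two lines of work address fundamental limits of this kind. Concentration of measure shows that in high dimensions many inputs lie close to a decision boundary~\cite{Faw18,Mah19}. These bounds use the sizes of the decision regions, and in general no accurate predictor attains them. Optimal transport gives exact formulas for the adversarial risk in classification~\cite{Bha19,Pyd20,Gar23}, in terms of a transport problem on the whole input space that must be solved afresh for each radius.

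Pensia, Jog, and Loh~\cite{PJL} proposed a different approach. They added to the information bottleneck~\cite{Tis99} a penalty $\Phi(T|X)$, the Fisher information that a random feature $T$ carries about the input $X$, averaged over the data. They solved the resulting problem for jointly Gaussian variables. They also showed that a small penalty gives a lower bound on the probability that a classifier is constant on a small ball. This leaves open whether Fisher information is the right quantity to penalize. There are reasons for doubt: the penalty is infinitesimal, it is an average, and it is infinite for nonconstant deterministic features. It is also the trace of the Fisher information matrix, whereas the effect of a worst-case perturbation on the law of $T$ is governed by the top eigenvalue~\cite{Zha19}. The ordinary bottleneck is justified by coding theorems~\cite{Gil03,Har07}; see the survey~\cite{Zai20}. To our knowledge, no such theorem has been available for the robust bottleneck.

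We prove two. Consider an input made of $n$ independent blocks, each with its own label, and an arbitrary deterministic predictor that may process the blocks jointly. Let $\Phi^*$ be the value of the single-block robust bottleneck in constrained form. Theorem~\ref{ThmAcc} shows that the optimal certified accuracy at radius $\epsilon$ has exponent $\epsilon\sqrt{2n\Phi^*}$. Theorem~\ref{ThmList} concerns larger radii, at which typical inputs can no longer be certified. It shows that an adversary then controls $\epsilon\sqrt{n\Phi^*}$ nats of the output, and that it can be held to this amount. Thus a single variational problem in fixed dimension gives the optimal tradeoff, constants included, for all radii between $1/\sqrt n$ and $o(\sqrt n)$.

The proofs draw on several earlier ideas. Our predictor is the Poisson functional representation of Li and El Gamal~\cite{Li18}. That a density with small Fisher information generates a random partition with small boundary underlies the foams of Kindler et al.~\cite{Kin08} and Alon and Klartag~\cite{Alo09}. Most of our work is in the converse, which must recover a smooth single-block feature from an arbitrary partition without losing a constant factor. Single-letter isoperimetric exponents are known for one set in a product space~\cite{Ahl99,Yu22}, but enlarging the decision regions one at a time misses the factor $\sqrt2$ in Theorem~\ref{ThmAcc}. This factor comes from the interaction between regions, as it does in Blichfeldt's packing bound~\cite{Bli29} and in the Gaussian multi-bubble theorem of Milman and Neeman~\cite{Mil22}. The latter concerns perimeter. We need a bound at positive distance, and derive it from a martingale computation in the style of Barthe and Maurey~\cite{Bar00}. We also use the change-of-measure method for strong converses~\cite{Tya20}, soft covering~\cite{Wyn75}, and a transport estimate of Otto and Villani~\cite{Ott00}.

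Section~\ref{SecForm} sets up the problem and states the two theorems. Section~\ref{SecAch} builds predictors from features, and Section~\ref{SecConv} proves the matching converses. Section~\ref{SecGauss} treats jointly Gaussian variables, and Section~\ref{SecDisc} discusses the scope of the results. The lemmas are proved in the appendices.

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and $B_\epsilon(x)$ for the open ball. In any dimension, $Z$ is a standard normal vector independent of everything else, and $\G$ is its law. The univariate normal distribution function is $\Psi$. The laws of $X$ and $X+\sqrt sZ$ are $\mu$ and $\mu_s$, with densities $p_X$ and $p_s$ and $n$-fold products $\mu^n$ and $\mu_s^n$. Logarithms are natural, and $e^{-\Omega(n)}$ denotes a quantity bounded by $e^{-cn}$ for some $c>0$ and all large $n$.

\section{Problem formulation}
\label{SecForm}

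Let $X\in\real^d$ be an input, and let $Y$ be a label in a standard Borel space. The following condition is in force throughout.

\begin{assumption}
\label{Ass}
The density $p_X$ is continuous and strictly positive, and $J(X)=4\int\|\nabla\sqrt{p_X}\|^2$ is finite. There is a constant $C_0$ such that $p_X\le C_0\,p_s$ for $0<s\le1$.
\end{assumption}

This holds whenever $X=X_0+\sigma Z$ with $\sigma>0$ and $X_0$ arbitrary, with $C_0=(1+\sigma^{-2})^{d/2}$. We do not assume that the label depends smoothly on the input.

\subsection{Measuring relevance}

Let $\ell(x,a)\ge0$ be the loss of an action $a\in\cA$ at the input $x$. For a feature $T$ with $Y\to X\to T$, put $\risk(T)=\inf_g\E\,\ell(X,g(T))$, the infimum being over decoders $g$. We treat three losses together.
\begin{enumerate}
\item \emph{Logarithmic loss.} Here $I(X;Y)<\infty$, the actions are distributions of the label, and $\ell(x,a)=\KL(P_{Y|X=x}\|a)$. Then $\risk(T)=I(X;Y)-I(T;Y)$.
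\item \emph{Squared loss.} Here $Y$ is a random vector with $\E\|Y\|^2<\infty$, and $\ell(x,a)=\E[\|Y-a\|^2\mid X=x]$. Then $\risk(T)=\mmse(Y|T)$.
\item \emph{Classification error.} Here $Y$ takes finitely many values, and $\ell(x,a)=\mprob(Y\ne a\mid X=x)$.
\end{enumerate}
The only property of these losses that we use is the following, proved in Appendix~\ref{AppFinite}.

\begin{lemma}
\label{LemFinite}
For every $\eta>0$ there are a finite set $\cA_0\subseteq\cA$, a measurable map $\pi:\cA\to\cA_0$, and a function $b\ge0$ with $\E\,b(X)\le\eta$, such that $\E\,\ell(X,a)<\infty$ for $a\in\cA_0$ and
\[
\ell(x,\pi(a))\le\ell(x,a)+b(x)\qquad\text{for all }x\in\real^d,\ a\in\cA.
\]
\end{lemma}

\subsection{Measuring robustness}

Let $X^n=(X_1,\dots,X_n)\sim\mu^n$. A \emph{predictor of rate} $R\in(0,\infty]$ is a Borel map $f:\real^{nd}\to\cA^n$ whose range is finite and has at most $e^{nR}$ elements. In other words, it extracts a deterministic feature of at most $nR$ nats and then decodes it. The value $R=\infty$ imposes no compression. Write $\ell_n(x,a)=\frac1n\sum_i\ell(x_i,a_i)$. For a target loss $D$, define
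\[
\Acc_n(\epsilon,L)=\sup_{f\text{ of rate }R}\mprob\Big(\ell_n(X^n,f(X^n))\le D\ \text{ and }\ \big|f(B_\epsilon(X^n))\big|\le L\Big).
\]
For $L=1$ this is the optimal \emph{certified accuracy}: the prediction must be accurate, and no perturbation of norm less than $\epsilon$ may change it. For general $L$, the certificate is a list of $L$ outputs containing everything the adversary can produce. By averaging, random predictors do no better against an adversary who sees their random seed.

\subsection{Coding theorems for the robust information bottleneck}

Suppose that $T$ has conditional densities $p(t|x)$ with respect to a $\sigma$-finite measure $dt$, and that they are weakly differentiable in $x$. As in~\cite{PJL}, set
\[
\Phi(T|X)=\iint\frac{\|\nabla_xp(t|x)\|^2}{p(t|x)}\,dt\,\mu(dx).
\]
For other features set $\Phi(T|X)=\infty$. The robust information bottleneck in constrained form is
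\begin{equation}
\label{EqnPhiStar}
\Phi^*(R,D)=\inf\big\{\Phi(T|X):\ I(X;T)\le R,\ \risk(T)\le D\big\}.
\end{equation}
Time-sharing between two features, with the choice recorded in $T$, averages all three functionals. Hence $\Phi^*$ is convex. Up to an additive constant, the objectives of~\cite{PJL} are the Lagrangians $\risk(T)+\gamma I(X;T)+\beta\Phi(T|X)$ of~\eqref{EqnPhiStar} for the logarithmic and squared losses.

We fix a \emph{strictly feasible} pair $(R,D)$, meaning that some feature has $\Phi(T|X)<\infty$, $I(X;T)<R$, and $\risk(T)<D$. We abbreviate $\Phi^*=\Phi^*(R,D)$.

\begin{theorem}[Certified accuracy]
\label{ThmAcc}
If $\inf_n\epsilon_n\sqrt n>0$ and $\epsilon_n=o(\sqrt n)$, then
\[
\lim_{n\to\infty}\frac{-\log\Acc_n(\epsilon_n,1)}{\epsilon_n\sqrt n}=\sqrt{2\Phi^*}.
\]
In particular, $\Acc_n(\rho/\sqrt n,1)\to e^{-\rho\sqrt{2\Phi^*}}$ for every $\rho>0$.
\end{theorem}

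\begin{theorem}[Certified lists]
\label{ThmList}
If $\epsilon_n\sqrt n\to\infty$ and $\epsilon_n=o(\sqrt n)$, then for $\kappa>0$,
\[
\lim_{n\to\infty}\Acc_n\big(\epsilon_n,\,e^{\kappa\epsilon_n\sqrt n}\big)=
\begin{cases}
1&\text{if }\kappa>\sqrt{\Phi^*},\\
0&\text{if }\kappa<\sqrt{\Phi^*}.
\end{cases}
\]
\end{theorem}

The condition $\epsilon_n=o(\sqrt n)$ says that the mean squared perturbation per block tends to zero.

Theorem~\ref{ThmAcc} bounds the whole distribution of the certified radius
\[
\margin_f(x)=\sup\{\epsilon\ge0:f\text{ is constant on }B_\epsilon(x)\}.
\]
One sequence of predictors attains this bound at every quantile, as we show in Appendix~\ref{AppCor}.

\begin{corollary}
\label{CorMargin}
If $\Phi^*>0$, there are predictors $f_n$ of rate $R$ such that $\mprob(\ell_n(X^n,f_n(X^n))\le D)\to1$ and $\sqrt{2n\Phi^*}\,\margin_{f_n}(X^n)$ converges in law to a standard exponential variable.
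\end{corollary}

We will need two routine facts about~\eqref{EqnPhiStar}, proved in Appendix~\ref{AppRegular}.

\begin{lemma}
\label{LemRegular}
The function $\Phi^*(R,\cdot)$ is continuous at $D$. For every $\phi>\Phi^*$ there is a feature $T$ with values in a finite set $\cA_0\subseteq\cA$ such that $I(X;T)<R$, $\E\,\ell(X,T)<D$, $\Phi(T|X)<\phi$, and each $\log p(a|\cdot)$ is smooth and is constant outside a compact set.
\end{lemma}

\subsection{Examples}

\begin{example}
Let $Y=X\sim N(0,1)$ with squared loss, $0<D<1$, and $R>\frac12\log\frac1D$. Section~\ref{SecGauss} gives $\Phi^*=1/D-1$. The best vector quantizers of distortion $D$ therefore certify a fraction $\exp(-\rho\sqrt{2(1-D)/D})$ of the inputs at radius $\rho/\sqrt n$, in the limit. A fixed nonconstant scalar quantizer, applied coordinatewise, loses its certificate as soon as one coordinate is within $\epsilon$ of a threshold. It only reaches radii of order $1/n$. Joint processing thus helps even though the blocks are independent.
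\end{example}

\begin{example}
Let $Y=\pm1$ and $X=Y\theta+\Sigma^{1/2}Z$ with $\Sigma\succ0$, which includes the Gaussian mixture studied in~\cite{PJL}. For classification error it suffices to take $T=\pm1$. Writing $p(1|x)=\sin^2u(x)$, we see that $\Phi^*(\infty,D)$ is the infimum of $4\,\E\|\nabla u(X)\|^2$ subject to $\mprob(T\ne Y)\le D$. This scalar Dirichlet problem determines the limits in both theorems.
\end{example}

\section{From Fisher information to certificates}
\label{SecAch}

We first prove the lower bounds on $\Acc_n$. In this section and the next, we write $\epsilon=\epsilon_n$ and $\rho=\rho_n=\epsilon_n\sqrt n$. Thus $\rho\ge\rho_0$ for some $\rho_0>0$, while $\rho=o(n)$ and $\epsilon^2=o(\rho)$.

\subsection{The predictor}

Fix $\phi>\Phi^*$ and take $T$ from Lemma~\ref{LemRegular}. Let $q$ be the law of $T$. For a word $a\in\cA_0^n$, put
\[
\imath_a(x)=\sum_{i=1}^n\log\frac{p(a_i|x_i)}{q(a_i)}.
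\]
There is a constant $c_0$, independent of $n$, such that $\|\nabla\imath_a\|\le c_0\sqrt n$ and the Hessian of $\imath_a$ has operator norm at most $c_0$.

Choose $I(X;T)<R_1<R_2<R$. Independently of $X^n$, draw a Poisson process of points $(a,t)\in\cA_0^n\times(0,\infty)$ with intensity $q^{\otimes n}\otimes dt$. The points with $t\le e^{nR_2}$ form the \emph{codebook}. The \emph{winner} at $x$ is the codebook point that minimizes $te^{-\imath_a(x)}$, with ties broken by $t$, and $f(x)$ is its word. If the codebook is empty or has more than $e^{nR}$ points, we let $f$ be constant. This has probability $e^{-\Omega(n)}$. It suffices to bound the success probability averaged over the codebook.

Given $X^n$, map each point of the full process to $(a,te^{-\imath_a(X^n)})$. The image is a Poisson process with intensity $\prod_ip(a_i|X_i)\otimes du$. List its points as $(A^{(k)},U_k)$ with $U_1<U_2<\cdots$. Then $(U_k)$ is a unit-rate Poisson process independent of $(X^n,A^{(1)},A^{(2)},\dots)$, and given $X^n$ the words $A^{(k)}$ are i.i.d.\ with law $\prod_ip(\cdot|X_i)$.

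The scores $g_k=\nabla\imath_{A^{(k)}}(X^n)$ are conditionally i.i.d.\ and centered. Hence $\|g_k\|^2$ and, for $k\ne1$, $\|g_k-g_1\|^2$ are sums of $n$ bounded i.i.d.\ variables, with means $\Phi(T|X)$ and $2\Phi(T|X)$ respectively. Let $k_0=\lceil e^{\zeta n}\rceil$ for a small enough constant $\zeta>0$. By Hoeffding's inequality, Poisson tail bounds, and a union bound, the following hold outside an event of probability $e^{-\Omega(n)}$:
\begin{enumerate}
\item[(a)] $\|g_k\|^2\le n\phi$ and $\|g_k-g_1\|^2\le2n\phi$ for all $k\le k_0$;
\item[(b)] $U_n\le2n$, and $\imath_{A^{(k)}}(X^n)\le nR_1$ for all $k\le n$;
\item[(c)] $U_{k_0}\ge k_0/2$, and the codebook has at most $e^{nR}$ points.
\end{enumerate}
Assume these, with $n$ large. By (b), the first $n$ points belong to the codebook, so $f(X^n)=A^{(1)}$. If point $k$ wins at $X^n+v$ for some $\|v\|<\epsilon$, Taylor's theorem gives
\begin{equation}
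\label{EqnWin}
\log(U_k/U_j)\le\langle g_k-g_j,v\rangle+c_0\epsilon^2\qquad\text{for every }j\le n.
\end{equation}
The right-hand side is at most $2c_0\rho+c_0\epsilon^2=o(n)$. So (b) and (c) force $k\le k_0$, and (a) applies to every such winner.

\subsection{Achievability}

By~\eqref{EqnWin} with $j=1$, the predictor is constant on $B_\epsilon(X^n)$ if
\[
\log(U_2/U_1)>\rho\sqrt{2\phi}+c_0\epsilon^2.
\]
The ratio $U_1/U_2$ is uniform on $(0,1)$. It is independent of the event $\{\ell_n(X^n,A^{(1)})\le D\}$, whose probability tends to one by the law of large numbers. Therefore
\begin{equation}
\label{EqnAch}
\Acc_n(\epsilon,1)\ge(1-o(1))\,e^{-\rho\sqrt{2\phi}-c_0\epsilon^2}-e^{-\Omega(n)}=e^{-\rho(\sqrt{2\phi}+o(1))}.
\end{equation}
Letting $\phi\downarrow\Phi^*$ proves half of Theorem~\ref{ThmAcc}.

For Theorem~\ref{ThmList}, suppose $\rho\to\infty$ and choose $\phi$ and $\kappa_1$ with $\sqrt{\Phi^*}<\sqrt\phi<\kappa_1<\kappa$. Average~\eqref{EqnWin} over $j\le j_0=\lceil\rho\rceil$, and let $\bar g$ be the mean of $g_1,\dots,g_{j_0}$. Every winner in the ball satisfies
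\[
\log U_k\le\rho\sqrt\phi+\log U_{j_0}+\epsilon\|\bar g\|+c_0\epsilon^2.
\]
Since $\E U_{j_0}=j_0$ and $\E\|\bar g\|^2\le n\phi/j_0$, the right-hand side is at most $\kappa_1\rho$ with probability tending to one. The expected number of points with $U_k\le e^{\kappa_1\rho}$ is $e^{\kappa_1\rho}$. Markov's inequality now gives $\Acc_n(\epsilon,e^{\kappa\rho})\to1$.

\begin{remark}
This calculation explains why the trace of the Fisher information matrix appears. An adversary who knows the predictor can move along the realized score difference $g_2-g_1$, whose squared length concentrates at twice the trace. The top eigenvalue describes an adversary who must choose a direction before the feature is drawn.
\end{remark}

\section{From certificates to Fisher information}
\label{SecConv}

For the converse, we view a predictor through a small Gaussian window $N(w,sI)$ centered at a random point $w\sim\mu^n$. We show that regions on which the predictor is accurate occupy very little of the window. We then show that such small sets cannot fill much of Gaussian space while keeping away from each other.

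\subsection{Accurate regions are locally small}

The next lemma is where the bottleneck enters. If some accurate regions were large in their windows, smoothing and truncating their indicators would produce a feature with Fisher information below $\Phi^*$. The proof is in Appendix~\ref{AppSmall}.

\begin{lemma}
\label{LemSmall}
Let $0<\phi<\Phi^*$. There are Borel sets $\cG_n\subseteq\real^{nd}$ with $\mu^n(\cG_n^c)=e^{-\Omega(n)}$ such that the following holds for every $\Lambda>0$, every sufficiently large constant $K$, and all large $n$.

Let $\{S_m\}$ be a finite family of at most $e^{nR}$ disjoint Borel subsets of $\cG_n$. Suppose that for each $m$ some word $a(m)\in\cA^n$ satisfies $\ell_n(\cdot,a(m))\le D$ on $S_m$. Put $s=K\rho/n$ and $h_m(w)=\mprob(w+\sqrt sZ\in S_m)$. Then
\[
\sum_m\int h_m\,\one\{h_m>e^{-sn\phi/2}\}\,d\mu^n\le e^{-\Lambda\rho}.
\]
\end{lemma}

Averaging over windows replaces $\mu^n$ by $\mu_s^n$. The cost of undoing this is negligible, as we show in Appendix~\ref{AppChange}.

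\begin{lemma}
\label{LemChange}
Fix $\alpha\ge2$. As $s\to0$, uniformly in $n$ and in Borel sets $S$,
\[
\mu^n(S)\le e^{n\cdot o(s)}\,\mu_s^n(S)^{1-1/\alpha}.
\]
\end{lemma}

\subsection{Small sets in Gaussian space}

In the next two lemmas, $\{S_i\}$ is a finite family of disjoint Borel sets with $\G(S_i)\le e^{-\lambda^2/2}$ for each $i$. The constants do not depend on the dimension. The proofs are in Appendix~\ref{AppGaussian}.

\begin{lemma}
\label{LemSep}
For every $c\in(1,\sqrt2)$ there is $\eta>0$ with the following property. If $\lambda\ge1/\eta$, $0<r\le\eta\lambda$, and the sets $S_i$ are at mutual distance at least $2r$, then
\[
\sum_i\G(S_i)\le\big(1+e^{-\eta\lambda^2}\big)\,e^{-cr\lambda}.
\]
\end{lemma}

\begin{lemma}
\label{LemList}
For every $c\in(0,1)$ and every sufficiently small $\zeta>0$ there is $\eta>0$ with the following property. If $\lambda\ge1/\eta$, $r=\zeta\lambda$, and for every $x\in\bigcup_iS_i$ the ball $B_r(x)$ meets at most $e^{cr\lambda}$ of the sets, then
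\[
\sum_i\G(S_i)\le e^{-\eta\lambda^2}.
\]
\end{lemma}

\subsection{Optimality}

We now complete the proofs of both theorems. There is nothing left to prove if $\Phi^*=0$, so fix $0<\phi<\Phi^*$. Let $f$ be any predictor of rate $R$. For each word $m$ in its range, put
\[
S_m=\big\{x\in\cG_n:\ f(x)=m,\ \ell_n(x,m)\le D,\ |f(B_\epsilon(x))|\le L\big\},\qquad S=\bigcup_mS_m.
\]
The success probability of $f$ is at most $\mu^n(S)+e^{-\Omega(n)}$. In the notation of Lemma~\ref{LemSmall}, set
\[
\lambda^2=sn\phi=K\rho\phi,\qquad r=\frac{\epsilon}{\sqrt s},\qquad\text{so that}\qquad r\lambda=\rho\sqrt\phi,\qquad\frac r\lambda=\frac1{K\sqrt\phi}.
\]
Since $\mu_s^n(S)=\sum_m\int h_m\,d\mu^n$, that lemma gives
\begin{equation}
\label{EqnSplit}
\mu_s^n(S)\le e^{-\Lambda\rho}+\sup_w\sum_{m:\ h_m(w)\le e^{-\lambda^2/2}}h_m(w).
\end{equation}
Here $h_m(w)$ is the standard Gaussian measure of the rescaled set $(S_m-w)/\sqrt s$.

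\begin{proof}[Converse for Theorem~\ref{ThmAcc}]
Let $L=1$. Points of different sets $S_m$ have disjoint $\epsilon$-balls, so the rescaled sets are at mutual distance at least $2r$. Fix $1<c'<c<\sqrt2$. For large $K$, Lemma~\ref{LemSep} and~\eqref{EqnSplit} give
\[
\mu_s^n(S)\le\Big(1+e^{-\eta K\rho\phi}+e^{-(\Lambda-c\sqrt\phi)\rho}\Big)e^{-c\rho\sqrt\phi}.
\]
Because $\rho\ge\rho_0$, we may choose $\Lambda$ and then $K$ so that the right-hand side is at most $e^{-c'\rho\sqrt\phi}$. Since $s\to0$ and $ns=K\rho$, Lemma~\ref{LemChange} yields
\[
\Acc_n(\epsilon,1)\le\exp\big(-(1-1/\alpha)\,c'\rho\sqrt\phi+o(\rho)\big)+e^{-\Omega(n)}.
\]
The last term is negligible because $\rho=o(n)$. Let $\alpha\to\infty$, $c'\uparrow\sqrt2$, and $\phi\uparrow\Phi^*$.
\end{proof}

\begin{proof}[Converse for Theorem~\ref{ThmList}]
Let $L=e^{\kappa\rho}$ and take $\kappa^2<\phi<\Phi^*$. Then $L=e^{cr\lambda}$ with $c=\kappa/\sqrt\phi<1$. Every subfamily of the rescaled sets satisfies the ball condition of Lemma~\ref{LemList}. Take $\Lambda=1$, and fix $K$ so large that Lemma~\ref{LemSmall} applies and $\zeta=1/(K\sqrt\phi)$ is small enough for Lemma~\ref{LemList}. Since $\lambda\to\infty$, inequality~\eqref{EqnSplit} gives $\mu_s^n(S)\le e^{-\rho}+e^{-\eta K\rho\phi}$ for large $n$. Lemma~\ref{LemChange} with $\alpha=2$ shows that $\mu^n(S)\to0$, uniformly in $f$.
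\end{proof}

\section{Jointly Gaussian variables}
\label{SecGauss}

Let $X\sim N(0,\Sigma_x)$ with $\Sigma_x\succ0$, and let $Y=CX+\xi$ with independent Gaussian noise $\xi$. Consider the squared loss and put $D_0=\mmse(Y|X)$. Gaussian features are optimal in this setting~\cite[Section 4]{PJL}. In constrained form, this reads
\begin{equation}
\label{EqnSDP}
\Phi^*(R,D)=\inf\Big\{\tr(\Sigma^{-1}-\Sigma_x^{-1}):\ 0\prec\Sigma\preceq\Sigma_x,\ \tr(C\Sigma C^\top)\le D-D_0,\ \log\tfrac{\det\Sigma_x}{\det\Sigma}\le2R\Big\}.
\end{equation}
We include the short verification. For a feature with $\Phi(T|X)<\infty$, let $\Sigma=\E\Cov(X|T)$. Then $\mmse(Y|T)=D_0+\tr(C\Sigma C^\top)$, and $2I(X;T)\ge\log(\det\Sigma_x/\det\Sigma)$ because Gaussians maximize entropy. The Cram\'er--Rao and Jensen inequalities give $\Phi(T|X)=J(X|T)-J(X)\ge\tr(\Sigma^{-1}-\Sigma_x^{-1})$. Both inequalities are equalities for $T=(\Sigma^{-1}-\Sigma_x^{-1})^{1/2}X+Z$.

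\begin{corollary}
Suppose $\Sigma_x=I$ and $R=\infty$. Let $c_1\ge\dots\ge c_k$ be the nonzero singular values of $C$, with sum $\|C\|_*$. If $0<D-D_0\le c_k\|C\|_*$, then
\[
\lim_{n\to\infty}\Acc_n(\rho/\sqrt n,1)=\exp\left(-\rho\sqrt{2\Big(\frac{\|C\|_*^2}{D-D_0}-k\Big)}\right).
\]
\end{corollary}

\begin{proof}
Work in a basis of right singular vectors of $C$. Any feasible $\Sigma$ in~\eqref{EqnSDP} has $(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}\ge1$ and $\sum_{i\le k}c_i^2\Sigma_{ii}\le D-D_0$. By Cauchy--Schwarz, $\Phi^*\ge\|C\|_*^2/(D-D_0)-k$. Equality holds for the diagonal matrix with $\Sigma_{ii}=(D-D_0)/(c_i\|C\|_*)$ for $i\le k$ and $\Sigma_{ii}=1$ otherwise. Now apply Theorem~\ref{ThmAcc}.
\end{proof}

The most robust feature thus leaves a variance proportional to $1/c_i$ in direction $i$. The most compressed feature, given by reverse water-filling, leaves a variance proportional to $1/c_i^2$ in the directions it uses. Compression and robustness call for different features even for Gaussian data.

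\section{Discussion}
\label{SecDisc}

The robust information bottleneck was introduced as a regularization principle. Theorems~\ref{ThmAcc} and~\ref{ThmList} show that it is also a fundamental limit, in the same sense as the rate--distortion function. Its nearly optimal features yield nearly optimal deterministic predictors, and no other method certifies more.

The results have the usual limitations of coding theorems: the blocks are independent, the statements are asymptotic, and the predictors search a codebook of exponential size. Our notion of robustness also counts every change of the output, as is appropriate when the output serves as a class label or a discrete token. Tolerating changes in a fraction of the blocks is a different problem. It would be interesting to treat stationary random fields, to find efficient predictors attaining the same constants, and to understand radii of order $\sqrt n$, where we do not expect Fisher information alone to determine the answer.

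\begin{thebibliography}{99}
\small
\bibitem{Sze14} C. Szegedy et al. Intriguing properties of neural networks. In \emph{ICLR}, 2014.
\bibitem{Coh19} J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.
\bibitem{Tsi19} D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. Robustness may be at odds with accuracy. In \emph{ICLR}, 2019.
\bibitem{Faw18} A. Fawzi, H. Fawzi, and O. Fawzi. Adversarial vulnerability for any classifier. In \emph{NeurIPS}, 2018.
\bibitem{Mah19} S. Mahloujifar, D. Diochnos, and M. Mahmoody. The curse of concentration in robust learning. In \emph{AAAI}, 2019.
\bibitem{Bha19} A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. In \emph{NeurIPS}, 2019.
\bibitem{Pyd20} M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. In \emph{ICML}, 2020.
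\bibitem{Gar23} N. Garc\'ia Trillos, M. Jacobs, and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{PJL} A. Pensia, V. Jog, and P.-L. Loh. Extracting robust and accurate features via a robust information bottleneck. \emph{IEEE J. Sel. Areas Inf. Theory}, 1, 2020. arXiv:1910.06893.
\bibitem{Tis99} N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. In \emph{Allerton Conference}, 1999.
\bibitem{Zha19} C. Zhao et al. The adversarial attack and detection under the Fisher information metric. In \emph{AAAI}, 2019.
\bibitem{Gil03} R. Gilad-Bachrach, A. Navot, and N. Tishby. An information theoretic tradeoff between complexity and accuracy. In \emph{COLT}, 2003.
\bibitem{Har07} P. Harremo\"es and N. Tishby. The information bottleneck revisited or how to choose a good distortion measure. In \emph{ISIT}, 2007.
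\bibitem{Zai20} A. Zaidi, I. Estella Aguerri, and S. Shamai. On the information bottleneck problems: Models, connections, applications and information theoretic views. \emph{Entropy}, 22, 2020.
\bibitem{Li18} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inf. Theory}, 64, 2018.
\bibitem{Kin08} G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In \emph{FOCS}, 2008.
\bibitem{Alo09} N. Alon and B. Klartag. Economical toric spines via Cheeger's inequality. \emph{J. Topol. Anal.}, 1, 2009.
\bibitem{Ahl99} R. Ahlswede and Z. Zhang. Asymptotical isoperimetric problem. In \emph{IEEE Information Theory Workshop}, 1999.
\bibitem{Yu22} L. Yu. Exact exponents for concentration and isoperimetry in product Polish spaces. arXiv:2205.07596, 2022.
\bibitem{Bli29} H. F. Blichfeldt. The minimum value of quadratic forms, and the closest packing of spheres. \emph{Math. Ann.}, 101, 1929.
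\bibitem{Mil22} E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. \emph{Ann. of Math.}, 195, 2022.
\bibitem{Bar00} F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36, 2000.
\bibitem{Tya20} H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. \emph{IEEE Trans. Inf. Theory}, 66, 2020.
\bibitem{Wyn75} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inf. Theory}, 21, 1975.
\bibitem{Ott00} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.
\bibitem{Nel73} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12, 1973.
\bibitem{Bah65} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36, 1965.
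\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{SecForm}}

\subsection{Proof of Lemma~\ref{LemFinite}}
\label{AppFinite}

For classification error, take $\cA_0=\cA$ and $b=0$.

For the squared loss, let $m(x)=\E[Y|X=x]$, so that $\ell(x,a)=\ell(x,m(x))+\|m(x)-a\|^2$. Let $\pi$ project onto the closed ball of radius $r$ about the origin, and then round to a finite $\zeta$-net of that ball. If $\|m(x)\|\le r$, projecting does not increase the loss, and rounding increases it by at most $4r\zeta$. Otherwise $\|m(x)-\pi(a)\|^2\le4\|m(x)\|^2$. So we may take $b=4r\zeta+4\|m\|^2\one\{\|m\|>r\}$, with $r$ large and then $\zeta$ small.

For the logarithmic loss, choose a finite quantization $\bar Y$ of $Y$, with cells of positive probability, such that $I(X;Y|\bar Y)=I(X;Y)-I(X;\bar Y)\le\eta/2$. There is a finite set of strictly positive probability vectors $w$ on the cells such that every probability vector $v$ satisfies $w\ge e^{-\eta/2}v$ for one of them. Given $a$, let $v$ be its vector of cell probabilities, take the first such $w$, and set $\pi(a)=\sum_jw_jP_{Y|\bar Y=j}$. By the chain rule,
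\[
\ell(x,\pi(a))=\KL(P_{\bar Y|X=x}\|w)+b_0(x),
\]
where $b_0\ge0$ does not depend on $a$ and $\E\,b_0(X)=I(X;Y|\bar Y)$. The first term is bounded in $x$, and by data processing it is at most $\ell(x,a)+\eta/2$. Take $b=b_0+\eta/2$. \qed

\subsection{Proof of Lemma~\ref{LemRegular}}
\label{AppRegular}

By strict feasibility, the convex function $\Phi^*(R,\cdot)$ is finite near $D$, and hence continuous at $D$.

Time-share a nearly optimal feature with a small fraction of a strictly feasible one. Then apply a nearly optimal decoder, followed by the map $\pi$ of Lemma~\ref{LemFinite} for a small $\eta$. Processing a feature increases neither $I(X;T)$ nor, by Cauchy--Schwarz, $\Phi(T|X)$. We obtain an $\cA_0$-valued feature satisfying the three strict inequalities.

It remains to smooth this feature. The vector $\psi=(\sqrt{p(a|\cdot)})_{a\in\cA_0}$ belongs to the Sobolev space $H^1(\mu)$, and $\Phi(T|X)=4\int\|\nabla\psi\|^2d\mu$. It takes values in the compact convex set $\mathcal K=\{v\in[0,1]^{\cA_0}:\sum_av_a\ge1\}$. Choose smooth compactly supported functions $0\le\chi_j\le1-1/j$ with $\chi_j\to1$ pointwise and $\|\nabla\chi_j\|_\infty\to0$. Mollify $\chi_j\psi+(1-\chi_j)(1,\dots,1)$ at a small enough scale. Since $p_X$ is locally bounded above and below, the resulting maps converge to $\psi$ in $H^1(\mu)$. They are smooth, constant outside compact sets, and take values in $\mathcal K$ with positive entries. The normalization $v\mapsto v/\|v\|$ is smooth near $\mathcal K$, so it preserves this convergence. Squaring the normalized entries gives features of the required form whose Fisher informations converge. Their losses and mutual informations converge by dominated convergence. \qed

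\subsection{Proof of Corollary~\ref{CorMargin}}
\label{AppCor}

For a predictor $f_n$, let $F_n(\rho)$ be the probability that its loss is at most $D$ and $\sqrt n\,\margin_{f_n}(X^n)\ge\rho$. The random predictor of Section~\ref{SecAch} does not depend on the radius, and the lower bound in~\eqref{EqnAch} was proved for its average success probability. Apply Fatou's lemma, choose a realization for each $n$, and let $\phi\downarrow\Phi^*$ slowly. This gives predictors with
\[
\liminf_n\int_0^\infty e^{-\rho}F_n(\rho)\,d\rho\ge\int_0^\infty e^{-\rho}e^{-\rho\sqrt{2\Phi^*}}\,d\rho.
\]
The functions $F_n$ are monotone, so every subsequence has a further subsequence that converges pointwise. By Theorem~\ref{ThmAcc}, any such limit is at most $e^{-\rho\sqrt{2\Phi^*}}$. The display and monotonicity force equality for all $\rho>0$. Hence $F_n(\rho)\to e^{-\rho\sqrt{2\Phi^*}}$. Letting $\rho\downarrow0$ shows that the loss is at most $D$ with probability tending to one, and the convergence in law follows. \qed

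\section{Proofs for Section~\ref{SecConv}}

\subsection{Proof of Lemma~\ref{LemSmall}}
\label{AppSmall}

\paragraph{Reduction to a Lipschitz loss.}
By Lemma~\ref{LemRegular}, we can choose $\phi_1$ and $\eta>0$ with $\phi<\phi_1<\Phi^*(R,D+5\eta)$. Take $\cA_0,\pi,b$ from Lemma~\ref{LemFinite}. Choose a bounded function $\tilde\ell\ge0$ on $\real^d\times\cA_0$, Lipschitz in $x$, such that $\Delta(x)=\max_{a\in\cA_0}|\ell(x,a)-\tilde\ell(x,a)|$ has mean at most $\eta$. The function $\tilde b=\min\{b+\Delta,\sup\tilde\ell\}$ is bounded and has mean at most $2\eta$. Since $\ell\ge0$, it satisfies $\tilde\ell(x,\pi(a))\le\ell(x,a)+\tilde b(x)$. Define
\[
\cG_n=\Big\{x:\ \frac1n\sum_i\tilde b(x_i)\le3\eta\Big\}.
\]
Hoeffding's inequality gives $\mu^n(\cG_n^c)=e^{-\Omega(n)}$. Let $\tilde a(m)$ be obtained by applying $\pi$ to each letter of $a(m)$. The block average $\tilde\ell_n(\cdot,\tilde a(m))$ is then at most $D+3\eta$ on $S_m$.

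\paragraph{Truncation.}
Fix $\delta\in(0,1)$ with $(1+\delta)(1-\delta)^{-2}\phi<\phi_1$. Let $K$ be any constant so large that
\begin{equation}
\label{EqnK}
\frac{1+\delta}{(1-\delta)^2}\left[\phi+\frac{4\log(1/\delta)}K\Big(\frac\Lambda{\log(1+\delta)}+\frac1{\rho_0}\Big)\right]\le\phi_1.
\end{equation}
Suppose that the conclusion fails for infinitely many $n$, and work along those $n$.

We have $\nabla h_m(w)=s^{-1/2}h_m(w)v$, where $v$ is the mean of $Z$ conditioned on $w+\sqrt sZ\in S_m$. Jensen's inequality for the conditional expectation of $e^{\langle v,Z\rangle}$ gives $e^{\|v\|^2}\le e^{\|v\|^2/2}/h_m(w)$. This is the familiar bound
\begin{equation}
\label{EqnLevel}
4\|\nabla\sqrt{h_m}\|^2\le\frac2s\,h_m\log\frac1{h_m}.
\end{equation}
Put $\theta_j=\delta^{2j}e^{-sn\phi/2}$ and $M_j=\sum_m\int h_m\one\{h_m>\theta_j\}\,d\mu^n$. The $S_m$ are disjoint, so $\sum_mh_m\le1$ and $e^{-\Lambda\rho}<M_0\le M_1\le\dots\le1$. Hence some $j\le\Lambda\rho/\log(1+\delta)$ satisfies $M_{j+1}\le(1+\delta)M_j$. For this $j$, define the Lipschitz functions and normalizing constant
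\[
\psi_m=\big(\sqrt{h_m}-\sqrt{\theta_{j+1}}\big)_+,\qquad N=\sum_m\int\psi_m^2\,d\mu^n.
\]
On $\{h_m>\theta_j\}$ we have $\psi_m^2\ge(1-\delta)^2h_m$. Thus $N\ge(1-\delta)^2M_j$, and in particular $\log(1/N)=o(n)$. By~\eqref{EqnLevel} and~\eqref{EqnK},
\begin{equation}
\label{EqnEnergy}
4\sum_m\int\|\nabla\psi_m\|^2d\mu^n\le\frac2s\log\frac1{\theta_{j+1}}\cdot M_{j+1}\le n\phi_1N.
\end{equation}

If $\psi_m(w)>0$, then $h_m(w)>\theta_{j+1}=e^{-o(n)}$. For large $n$ this exceeds $\mprob(\|Z\|^2>2nd)=e^{-\Omega(n)}$, so $w$ is within distance $\sqrt{2snd}$ of $S_m$. The Lipschitz constant of $\tilde\ell_n$ is $O(n^{-1/2})$, and $s\to0$. Hence, for large $n$,
\begin{equation}
\label{EqnLoss}
\tilde\ell_n(w,\tilde a(m))\le D+4\eta\qquad\text{whenever }\psi_m(w)>0.
\end{equation}

\paragraph{Passing to one block.}
Draw $(\mathsf M,W)$ from the probability measure $N^{-1}\psi_m(w)^2\mu^n(dw)$. Draw $\mathsf I$ uniformly from $\{1,\dots,n\}$, independently. The pair $(\tilde a_{\mathsf I}(\mathsf M),W_{\mathsf I})$ has law $u_a(x)\mu(dx)$, where
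\[
u_a(x)=\frac1{nN}\sum_{i=1}^n\ \sum_{m:\ \tilde a_i(m)=a}\int\psi_m(w_1,\dots,w_{i-1},x,w_{i+1},\dots,w_n)^2\,\mu^n(dw).
\]
Cauchy--Schwarz with~\eqref{EqnEnergy} gives the first bound below, and~\eqref{EqnLoss} gives the second:
\begin{equation}
\label{EqnOne}
4\sum_a\int\|\nabla\sqrt{u_a}\|^2d\mu\le\phi_1,\qquad\sum_a\int\tilde\ell(x,a)\,u_a(x)\,\mu(dx)\le D+4\eta.
\end{equation}
Since $\sum_m\psi_m^2\le1$, we have
\[
\KL(P_W\|\mu^n)\le\log\frac1N=o(n),\qquad\E\,\KL(P_{W|\mathsf M}\|\mu^n)\le H(\mathsf M)+\log\frac1N\le nR+o(n).
\]
Relative entropy with respect to a product measure is superadditive over the coordinates, and it is convex. With $u=\sum_au_a$ and $\bar u_a=\int u_a\,d\mu$, it follows that
\begin{equation}
\label{EqnTwo}
\int u\log u\,d\mu\to0,\qquad\sum_a\int u_a\log\frac{u_a}{\bar u_a}\,d\mu\le R+o(1).
\end{equation}
By Pinsker's inequality, $u\to1$ in $L^1(\mu)$.

Because $p_X$ is locally bounded below, the functions $\sqrt{u_a}$ are bounded in $H^1$ of every ball as $n$ varies. By Rellich's theorem, along a subsequence they converge almost everywhere and weakly in $H^1$ of every ball. Call the limits $\sqrt{p(a|\cdot)}$. Since $u_a\le u$, the $u_a$ are uniformly integrable, so $u_a\to p(a|\cdot)$ in $L^1(\mu)$. In particular $\sum_ap(a|\cdot)=1$, and the limits define a feature $T$.

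Weak lower semicontinuity and~\eqref{EqnOne} give $\Phi(T|X)\le\phi_1$. Also $\E\,\ell(X,T)\le\E\,\tilde\ell(X,T)+\eta\le D+5\eta$. Finally, since $t\log t\ge-1/e$ and the $\bar u_a$ converge, Fatou's lemma and~\eqref{EqnTwo} give $I(X;T)\le R$. Therefore $\Phi^*(R,D+5\eta)\le\phi_1$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{LemChange}}
\label{AppChange}

Let $\psi=\sqrt{p_X}\in H^1(\real^d)$. The $L^2(dx)$ norm of $\psi(\cdot-v)-\psi+\langle v,\nabla\psi\rangle$ is $o(\|v\|)$ as $v\to0$, and it is always at most $2\|v\|\|\nabla\psi\|_{L^2}$. Now $\sqrt{p_s(x)}$ is the $L^2$ norm, over $Z$, of $\psi(x-\sqrt sZ)$. The triangle inequality and dominated convergence give
\[
\Big\|\sqrt{p_s}-\sqrt{\psi^2+s\|\nabla\psi\|^2}\Big\|_{L^2(dx)}=o(\sqrt s).
\]
The function $s^{-1/2}\big(\sqrt{\psi^2+s\|\nabla\psi\|^2}-\psi\big)$ is dominated by $\|\nabla\psi\|$, and it tends to zero pointwise because $\psi>0$. Hence $\int(\sqrt{p_s}-\sqrt{p_X})^2dx=o(s)$.

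Let $\varrho=p_X/p_s\in[0,C_0]$. On this interval, $\varrho^\alpha-1-\alpha(\varrho-1)$ is at most a constant times $(\sqrt\varrho-1)^2$. Integrating gives $\int\varrho^\alpha d\mu_s\le1+o(s)$. The lemma follows from H\"older's inequality,
\[
\mu^n(S)\le\Big(\int\varrho^\alpha d\mu_s\Big)^{n/\alpha}\mu_s^n(S)^{1-1/\alpha}.
\]
\qed

\section{Gaussian lemmas}
\label{AppGaussian}

\subsection{Proof of Lemma~\ref{LemSep}}

We lift the sets to Wiener space, where each lies in a half-space with an adapted normal vector. We then translate each set against its normal by almost $\sqrt2\,r$. Two translates can overlap only where the normals form an obtuse angle, and this is very unlikely.

Let $\omega$ be the canonical Brownian motion on $[0,1]$ under $\mprob$, so that $\omega_1\sim\G$. For a process $V$, write $|V|^2=\int_0^1\|V_t\|^2dt$ and $V\cdot\omega=\int_0^1\langle V_t,d\omega_t\rangle$. Call $V$ \emph{simple} if it is constant on each interval of a deterministic grid, with a value that is a Borel function of the path up to the start of that interval. For simple $V$, the integral $V\cdot\omega$ is a finite sum defined for every path.

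\paragraph{Parameters.}
Fix $c<b<\sqrt2$. Since $2(1-b^{-2})<1$, we can choose $\xi,\eta_1>0$ with
\[
b(1-2\xi)\ge c,\qquad\frac{(1-2\xi)^2}{2(1-b^{-2})}\ge1+2\eta_1.
\]
Put $\lambda_1=(1-\xi)\lambda$ and $\delta=br$. For $\eta\le\eta_1$ small enough, the hypotheses imply $\delta\le\xi\lambda$, $e^{-\lambda^2/2}<\Psi(-\lambda_1)$, and $e^{\eta_1\lambda^2}\ge9$. As long as two of the sets have measure at most $\frac12e^{-\lambda^2/2}$, merge them. This preserves the hypotheses and leaves at most $3e^{\lambda^2/2}$ sets.

\paragraph{Adapted normals.}
Fix $i$. For a small $\alpha\in(0,\frac12)$, consider the martingale
\[
M_t=\alpha+(1-2\alpha)\,\mprob(\omega_1\in S_i\mid\mathcal F_t),\qquad dM_t=\langle H_t,d\omega_t\rangle.
\]
We choose $\alpha$ so that $M_0<\Psi(-\lambda_1)$. Set
\[
Q_t=\Psi^{-1}(M_t),\qquad U_t=\frac{H_t}{\Psi'(Q_t)},\qquad w_t=\exp\Big(-\frac12\int_0^t\|U_{t'}\|^2dt'\Big),\qquad V_t=w_tU_t.
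\]
It\^o's formula gives $dQ=\langle U,d\omega\rangle+\frac12Q\|U\|^2dt$, and hence $d(wQ)=\langle V,d\omega\rangle$. Also $|V|^2=1-w_1^2\le1$. On $\{\omega_1\in S_i\}$ we have $Q_1>0$, so almost surely on this event
\[
V\cdot\omega=w_1Q_1-Q_0\ge-Q_0>\lambda_1.
\]

On a fine uniform grid, replace $V$ on each interval by its average over the preceding interval, and by zero on the first. This does not increase $|V|$, and the stochastic integrals converge in $L^2$ as the grid is refined. Choose Borel versions, stopped before the norm would exceed one. For any $\varepsilon>0$ we thus obtain a simple process $V_i$, with $|V_i|\le1$ on every path, such that
\[
\Gamma_i=\{\omega:\ \omega_1\in S_i,\ V_i\cdot\omega\ge\lambda_1\}\qquad\text{satisfies}\qquad\mprob(\Gamma_i)\ge(1-\varepsilon)\G(S_i).
\]

\paragraph{Translation.}
Define $\Theta_i(\omega)_t=\omega_t-\delta\int_0^tV_i(\omega)_{t'}\,dt'$. Solving interval by interval shows that $\Theta_i$ is a Borel bijection of path space, and that $\tilde V_i=V_i\circ\Theta_i^{-1}$ is simple. Let $E_i=\Theta_i(\Gamma_i)$. By Girsanov's theorem,
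\begin{equation}
\label{EqnGain}
\mprob(E_i)=\E\Big[\one_{\Gamma_i}\exp\Big(\delta\,V_i\cdot\omega-\frac{\delta^2}2|V_i|^2\Big)\Big]\ge e^{\delta\lambda_1-\delta^2/2}\,\mprob(\Gamma_i)\ge(1-\varepsilon)\,e^{cr\lambda}\,\G(S_i).
\end{equation}
On $E_i$ we have $\tilde V_i\cdot\omega\ge\lambda_1-\delta\ge(1-2\xi)\lambda$ and $\omega_1+\delta\int_0^1(\tilde V_i)_t\,dt\in S_i$.

Suppose $\omega\in E_i\cap E_j$ with $i\ne j$. The separation of $S_i$ and $S_j$ gives $\delta|\tilde V_i-\tilde V_j|\ge2r$. Using the parallelogram law, we obtain
\[
|\tilde V_i+\tilde V_j|^2\le4(1-b^{-2}),\qquad(\tilde V_i+\tilde V_j)\cdot\omega\ge2(1-2\xi)\lambda.
\]
The exponential martingale inequality states that $\mprob(V\cdot\omega\ge x,\ |V|^2\le v)\le e^{-x^2/(2v)}$ for predictable $V$ and $x,v>0$. It gives $\mprob(E_i\cap E_j)\le e^{-(1+2\eta_1)\lambda^2}$. There are at most $9e^{\lambda^2}$ pairs, so Bonferroni's inequality yields
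\[
\sum_i\mprob(E_i)\le1+9e^{-2\eta_1\lambda^2}\le1+e^{-\eta\lambda^2}.
\]
Combine this with~\eqref{EqnGain} and let $\varepsilon\downarrow0$. \qed

\subsection{Proof of Lemma~\ref{LemList}}

We keep a sparse random subfamily of the sets. The ball condition makes it far from most points of the union, while a transport argument shows that it must be close.

Let $P_\zeta h(x)=\E\,h(e^{-\zeta}x+\sqrt{1-e^{-2\zeta}}Z)$ be the Ornstein--Uhlenbeck semigroup. If $\nu$ has density $h$ with respect to $\G$, write $\nu P_\zeta$ for the measure with density $P_\zeta h$. We use three known inequalities.
\begin{enumerate}
\item[(i)] For $\alpha>1$ and $\alpha_0=1+(\alpha-1)e^{-2\zeta}$, we have $\|P_\zeta h\|_{L^\alpha(\G)}\le\|h\|_{L^{\alpha_0}(\G)}$~\cite{Nel73}.
\item[(ii)] For independent centered variables $\xi_i$ and $1\le\alpha\le2$, we have $\E|\sum_i\xi_i|^\alpha\le2\sum_i\E|\xi_i|^\alpha$~\cite{Bah65}.
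\item[(iii)] For a probability measure $\nu$ with bounded density with respect to $\G$, the quadratic Wasserstein distance satisfies $W_2(\nu,\nu P_\zeta)^2\le\zeta\KL(\nu\|\G)$. Indeed, the squared Wasserstein speed of $t\mapsto\nu P_t$ is at most $-\frac d{dt}\KL(\nu P_t\|\G)$~\cite{Ott00}, and (iii) follows by Cauchy--Schwarz.
\end{enumerate}

Choose $c<c_1<1$ and $\alpha\in(1,2]$ with $\alpha c_1<1$. For all small $\zeta>0$,
\[
\eta_1:=\frac{\alpha-1}\alpha\Big(\frac{1-e^{-2\zeta}}{2\alpha}-c_1\zeta\Big)>0.
\]
Fix such a $\zeta$, and choose $0<\eta_2<\eta_1$ such that $\tau:=\sqrt{\eta_2/\zeta}+\sqrt{c_1+\eta_2/\zeta}<1$. Let $S=\bigcup_iS_i$. It suffices to show that $\G(S)>e^{-\eta_2\lambda^2}$ is impossible for large $\lambda$. Suppose it holds. Below, $o(1)$ refers to $\lambda\to\infty$ and is uniform over the family and the dimension.

Keep each set independently with probability $q=e^{-c_1\zeta\lambda^2}=e^{-c_1r\lambda}$, and let $S'$ be the union of the kept sets. A Bernoulli$(q)$ variable $\beta$ satisfies $\E|\beta/q-1|^\alpha\le2q^{1-\alpha}$. Also $\alpha/\alpha_0-1\ge(\alpha-1)(1-e^{-2\zeta})/\alpha$. So (ii) and then (i) give
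\[
\E\int\big|q^{-1}P_\zeta\one_{S'}-P_\zeta\one_S\big|^\alpha d\G\le4q^{1-\alpha}\sum_i\G(S_i)^{\alpha/\alpha_0}\le4e^{-\alpha\eta_1\lambda^2}.
\]
Let $\nu=\G(\cdot\mid S)$. For each $x\in S$, the probability that $B_r(x)$ meets $S'$ is at most $qe^{cr\lambda}=o(1)$. By Markov's inequality and $\eta_2<\eta_1$, we can fix a realization of $S'$ with
\begin{equation}
\label{EqnFar}
\big\|q^{-1}P_\zeta\one_{S'}-P_\zeta\one_S\big\|_{L^1(\G)}=o(1)\,\G(S),\qquad\nu\{x:B_r(x)\cap S'\ne\emptyset\}=o(1).
\end{equation}

Let $\nu'=\G(\cdot\mid S')$. The first estimate shows that $\G(S')=(1+o(1))\,q\,\G(S)$, and that $\nu P_\zeta$ and $\nu'P_\zeta$ are within $o(1)$ in total variation. By (iii) and $r=\zeta\lambda$,
\[
W_2(\nu,\nu P_\zeta)^2\le\zeta\log\frac1{\G(S)}\le\frac{\eta_2}\zeta r^2,\qquad
W_2(\nu',\nu'P_\zeta)^2\le\zeta\log\frac1{\G(S')}\le\Big(c_1+\frac{\eta_2}\zeta+o(1)\Big)r^2.
\]
Glue the three couplings to obtain $\xi_1\sim\nu$, $\xi_2\sim\nu P_\zeta$, $\xi_3\sim\nu'P_\zeta$, and $\xi_4\sim\nu'$. Then $\mprob(\xi_2\ne\xi_3)=o(1)$, and $\|\xi_1-\xi_2\|+\|\xi_3-\xi_4\|$ has $L^2$ norm at most $(\tau+o(1))r$. By Markov's inequality,
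\[
\mprob(\|\xi_1-\xi_4\|<r)\ge1-\tau^2-o(1).
\]
Since $\xi_4\in S'$ almost surely, this contradicts the second estimate in~\eqref{EqnFar}. \qed

\end{document}
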